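# A Short Convergence Proof for the Constrained Levenberg-Marquardt Method under a Hölder Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Lin and Ye solve the stationarity systems of mathematical programs with equilibrium constraints by a constrained Levenberg-Marquardt method with regularization parameter $\eta\|F(w)\|^\sigma$, $\sigma\in[1,2]$. Their main theorem gives local superlinear convergence when the Jacobian is locally Lipschitz and a local error bound holds with exponent $\gamma$ satisfying $\max\{\frac23,\frac{2+\sigma}5\}<\gamma\le1$. We derive this theorem, with its full order and radius of convergence, from one comparison of objective values and the triangle inequality. The proof uses no optimality conditions, perturbation analysis or matrix decompositions. It also shows that their additional condition $\gamma\ge\sigma/2$ for convergence of the iterates is unnecessary. The constraint set need only be closed, provided that the subproblems are solved globally.

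**Key Words.** Constrained equations, Levenberg-Marquardt method, error bound, superlinear convergence, mathematical program with equilibrium constraints.

**2020 Mathematics Subject Classification.** 65H10, 90C30, 90C33.

## 1 Introduction

A mathematical program with equilibrium constraints (MPEC) has several kinds of stationary points, notably the Clarke (C-), Mordukhovich (M-) and strong (S-) stationary points; see [1, 2]. Guo, Lin and Ye [3] write each of these stationarity systems as a smooth equation $F(w)=0$ over a closed convex set. They then apply a Levenberg-Marquardt (LM) method with regularization parameter $\eta\|F(w)\|^\sigma$, $\sigma\in[1,2]$. Their main result [3, Theorems 4.1–4.3] assumes a locally Lipschitz Jacobian and a local error bound with exponent $\gamma$, where $\max\{\frac23,\frac{2+\sigma}5\}<\gamma\le1$. It states that, from nearby starting points, the distance to the solution set tends to zero with order at least

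$$\tau:=\min\Big\{\frac{4\gamma-\sigma}{2-\gamma},\ \frac{2\gamma}{2-\gamma}\Big\},$$

and that the iterates converge with the same order if $\gamma\ge\sigma/2$.

The most elementary analysis of LM methods under error bounds is due to Yamashita and Fukushima [4], and was extended to constrained equations by Kanzow et al. [5]. It compares the objective values of the subproblem at the new iterate and at a solution nearest to the old one. This works well for $\sigma=2$. For $\gamma=\sigma=1$, however, its usual form gives only the order $3/2$, whereas $\tau=2$; see [6, Proposition 3] and [7, Proposition 1].

The proofs known to us that close this gap all add a second mechanism. Fan and Yuan [8] use a singular value decomposition in the unconstrained case. Fischer [9] and Behling and Fischer [10] use the stability of a perturbed first-order optimality system. The latter route is followed in [3], where one proves Hölder calmness of that system, estimates the perturbation caused by an LM step, and combines the two results; see also [6, Proposition 4]. Marumo et al. [11, 12] work directly with approximate stationarity for $\sigma=1$, which they test against a solution nearest to the new iterate.

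We show that the comparison of [4, 5] is already sufficient. If $r_k$ is the distance from the $k$th iterate to the solution set and $s_k$ is the step length, the regularization terms enter this comparison through $r_k^2-s_k^2$. The usual argument bounds this difference by $r_k^2$. The triangle inequality gives instead

$$r_k^2-s_k^2\le 2r_k(r_k-s_k)\le 2r_kr_{k+1}. \tag{1}$$

The factor $r_{k+1}$ can later be cancelled, and this yields the order $\tau$.

The use of (1) is the contribution of this paper, and we have not found it in earlier LM analyses. The bound on the step length and the induction that keeps the iterates near the solution are standard [3–5]. We include their proofs, so that no convergence result is taken from the literature.

## 2 Stationarity Systems as Constrained Equations

We study the problem

$$F(w)=0,\quad w\in W, \tag{2}$$

where $F:\mathbb R^l\to\mathbb R^\nu$ is differentiable and $W\subseteq\mathbb R^l$ is closed. Its solution set $W^*$ is closed, and we assume that it is nonempty. We write $\nabla F$ for the transposed Jacobian, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathcal B_\delta(w)$ for the open ball with center $w$ and radius $\delta$.

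The motivating example comes from the MPEC

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ 0\le G(x)\perp H(x)\ge0, \tag{3}$$

whose data are assumed to have locally Lipschitz second derivatives. Its C-, M- and S-stationarity systems are put in the form (2) in [3, (14)–(19)], with $w$ consisting of $x$, multipliers and auxiliary variables. Only two features of these formulations matter here:

- $W$ is defined by the nonnegativity of certain coordinates;
- each component of $F$ is a polynomial in $w$ and in the values and first derivatives of the data at $x$.

In particular, $F$ and $\nabla F$ are locally Lipschitz for these systems, and hence Lipschitz on every ball.

## 3 LM Method for Constrained Equations

Given $w^k\in W$ and $\eta_k>0$, put $\ell_k(w):=F(w^k)+\nabla F(w^k)^T(w-w^k)$. The LM subproblem is

$$\min\ \|\ell_k(w)\|^2+\eta_k\|w-w^k\|^2\quad\text{s.t.}\quad w\in W. \tag{4}$$

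Its objective is continuous and coercive, so a global minimizer exists. For convex $W$ the minimizer is unique, and the following method is [3, Algorithm 4.1].

**Algorithm 3.1.**

*Step 1:* Fix $\eta>0$, $\sigma\in[1,2]$ and $w^0\in W$. Put $k:=0$.

*Step 2:* Terminate if $F(w^k)=0$. If not, let $w^{k+1}$ be a global minimizer of (4) with $\eta_k:=\eta\|F(w^k)\|^\sigma$.

*Step 3:* Terminate if $w^{k+1}=w^k$. If not, increase $k$ by one and return to Step 2.

As in [3], we state the results for an infinite sequence of iterates. Finite runs are covered by Remark 3.1. The following hypothesis is in force from now on.

**Assumption 3.1.** There are $w^*\in W^*$, $c>0$, $L>0$, $\delta\in\,]0,1]$ and $\gamma$ with $\max\{\frac23,\frac{2+\sigma}5\}<\gamma\le1$ such that

(i) $c\operatorname{dist}^{1/\gamma}(w,W^*)\le\|F(w)\|$ for all $w\in\mathcal B_\delta(w^*)\cap W$;

(ii) $F$ and $\nabla F$ are $L$-Lipschitz on $\mathcal B_{2\delta}(w^*)$.

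Let $r_k:=\operatorname{dist}(w^k,W^*)>0$ and $s_k:=\|w^{k+1}-w^k\|$. The two inequalities in (1) follow from $(r_k-s_k)^2\ge0$ and $r_k\le s_k+r_{k+1}$, respectively. Define

$$\alpha:=\min\Big\{1,\,2-\frac{\sigma}{2\gamma}\Big\},\qquad \beta:=\frac{2\gamma}{2-\gamma},$$

$$\kappa:=\Big(1+\frac{L^2}{4\eta c^\sigma}\Big)^{1/2},\qquad M:=\Big(\frac{L^2\kappa^2+L^2+2\eta L^\sigma}{c^2}\Big)^{\beta/2}.$$

Then $0<\alpha\le1$ and $\tau=\alpha\beta>1$.

If $w^k\in\mathcal B_\delta(w^*)$, then $r_k<\delta\le1$, and every solution nearest to $w^k$ lies in $\mathcal B_{2\delta}(w^*)$. For such $k$, Assumption 3.1 and Taylor's formula give

$$c\,r_k^{1/\gamma}\le\|F(w^k)\|\le Lr_k, \tag{5}$$

$$\|F(w)-\ell_k(w)\|\le\frac L2\|w-w^k\|^2,\qquad w\in\mathcal B_{2\delta}(w^*). \tag{6}$$

We need only one lemma.

**Lemma 3.1.** *If $w^k\in\mathcal B_\delta(w^*)$, then $s_k\le\kappa r_k^\alpha$. If also $w^{k+1}\in\mathcal B_\delta(w^*)$, then*

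$$c^2r_{k+1}^{2/\beta}\le L^2s_k^2+(L^2+2\eta L^\sigma)\,r_k^2, \tag{7}$$

*and consequently $r_{k+1}\le Mr_k^\tau$.*

**Proof** Let $z\in W^*$ be nearest to $w^k$. By (6), $\|\ell_k(z)\|\le\frac L2r_k^2$. Comparing the objective values of (4) at $w^{k+1}$ and $z$, we obtain

$$0\le\|\ell_k(w^{k+1})\|^2\le\frac{L^2}4r_k^4+\eta_k(r_k^2-s_k^2). \tag{8}$$

Since $\eta_k\ge\eta c^\sigma r_k^{\sigma/\gamma}$ by (5), and $r_k<1$, it follows that

$$s_k^2\le r_k^2+\frac{L^2}{4\eta c^\sigma}\,r_k^{4-\sigma/\gamma}\le\kappa^2r_k^{2\alpha}.$$

Now let $w^{k+1}\in\mathcal B_\delta(w^*)$, and put $\rho:=\|F(w^{k+1})\|$. By (6), (8) and (1),

$$\rho\le u+v,\qquad\text{where}\quad u:=\frac L2(s_k^2+r_k^2),\quad v:=\sqrt{2\eta_kr_kr_{k+1}}. \tag{9}$$

Thus $2\rho^2\le2u\rho+2v\rho\le2u\rho+v^2+\rho^2$. Together with (5) at $w^{k+1}$, this gives

$$c^2r_{k+1}^{2/\gamma}\le\rho^2\le2u\rho+v^2\le(2Lu+2\eta_kr_k)\,r_{k+1}.$$

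Divide by $r_{k+1}$. As $2/\gamma-1=2/\beta$ and $\eta_k\le\eta L^\sigma r_k^\sigma\le\eta L^\sigma r_k$, we get (7). Inserting $s_k\le\kappa r_k^\alpha$ and $r_k\le r_k^\alpha$ into (7) proves the last assertion. □

It remains to iterate the lemma. Put $a:=\sum_{i=0}^\infty2^{\alpha(1-\tau^i)}<\infty$, and fix $\varepsilon>0$ such that

$$M(2\varepsilon)^{\tau-1}\le1,\qquad \varepsilon+a\kappa\varepsilon^\alpha\le\delta. \tag{10}$$

Every sufficiently small $\varepsilon$ qualifies. So does the particular radius used in [3], as we check in Section 4.

**Theorem 3.1.** *Let Assumption 3.1 and (10) hold, and let $\{w^k\}$ be generated by Algorithm 3.1 from $w^0\in\mathcal B_\varepsilon(w^*)\cap W$. Then, for all $k$,*

$$w^k\in\mathcal B_\delta(w^*),\qquad r_k\le2^{1-\tau^k}\varepsilon,\qquad r_{k+1}\le Mr_k^\tau.$$

*In particular, $\operatorname{dist}(w^k,W^*)\to0$ with Q-order at least $\tau$.*

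**Proof** The first two assertions hold for $k=0$. Suppose that they hold up to the index $k$. By Lemma 3.1 and (10),

$$\|w^{k+1}-w^*\|<\varepsilon+\kappa\sum_{i=0}^kr_i^\alpha\le\varepsilon+a\kappa\varepsilon^\alpha\le\delta.$$

The second part of the lemma therefore applies, and

$$r_{k+1}\le Mr_k^\tau\le M(2\varepsilon)^\tau\,2^{-\tau^{k+1}}\le2^{1-\tau^{k+1}}\varepsilon.$$

This closes the induction. □

We turn to the iterates themselves. The condition $\gamma\ge\sigma/2$ of [3, Theorem 4.2], which means $\alpha=1$, is not needed.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, $\{w^k\}$ converges to a point $\bar w\in W^*$ with Q-order at least $\tau$.*

**Proof** Theorem 3.1 and (10) give $r_{k+1}\le M\varepsilon^{\tau-1}r_k\le qr_k$ with $q:=2^{1-\tau}<1$. By Lemma 3.1, the step lengths are summable. Hence $\{w^k\}$ has a limit $\bar w$, which lies in $W^*$ because $r_k\to0$. Moreover,

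$$e_k:=\|w^k-\bar w\|\le\sum_{i=k}^\infty s_i\le\frac{\kappa}{1-q^\alpha}\,r_k^\alpha. \tag{11}$$

Since $r_k\le e_k$ and $s_k\le e_k+e_{k+1}$, inequality (7) shows that $r_{k+1}=O(\max\{e_k,e_{k+1}\}^\beta)$. By (11) at the index $k+1$, there is a constant $K$ with

$$e_{k+1}\le K\max\{e_k,e_{k+1}\}^\tau\qquad\text{for all }k.$$

As $0<e_{k+1}\to0$ and $\tau>1$, we have $Ke_{k+1}^\tau<e_{k+1}$ for large $k$. For these $k$ the maximum must be $e_k$, and so $e_{k+1}\le Ke_k^\tau$. □

**Remark 3.1.** In a finite run starting in $\mathcal B_\varepsilon(w^*)\cap W$, the same estimates hold for every step that is performed; note that (7) is trivial if $r_{k+1}=0$. They give $r_{k+1}\le qr_k<r_k$, so the test in Step 3 is never met. Such a run therefore ends at a solution of (2).

The result for MPECs [3, Theorem 4.3] follows, again without the condition $\gamma\ge\sigma/2$.

**Theorem 3.3.** *Let (2) be one of the three stationarity systems of (3) described in Section 2. Suppose that Assumption 3.1 (i) holds for some $w^*\in W^*$, $c>0$, $\delta\in\,]0,1]$ and $\max\{\frac23,\frac{2+\sigma}5\}<\gamma\le1$. Then Assumption 3.1 (ii) holds for some $L$. If $\varepsilon$ satisfies (10) and $\{w^k\}$ is generated by Algorithm 3.1 from $w^0\in\mathcal B_\varepsilon(w^*)\cap W$, then $\operatorname{dist}(w^k,W^*)$ tends to zero and $w^k$ tends to a solution of the system, both with Q-order at least $\tau$.*

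**Proof** By Section 2, $F$ and $\nabla F$ are Lipschitz on $\mathcal B_{2\delta}(w^*)$. Apply Theorems 3.1 and 3.2. □

## 4 Radius and Order of Convergence

The two remarks below compare the constants with those of [3]. Neither is used in the proofs above.

**Remark 4.1.** The theorems of [3] are stated for the radius

$$\delta_0=\min\Big\{\tfrac12\,{C'}^{1/(1-\tau)},\ \tfrac{\delta_3}2,\ \big(\tfrac{\delta_3}{2a\kappa}\big)^{1/\alpha}\Big\};$$

see [3, (30)], where $\alpha$ is denoted by $\gamma_1$. The constants $a$ and $\kappa$ are the same as ours, $0<\delta_3\le\delta$, and

$$C'=\Big(\frac{4\,[L^2\kappa(\kappa+1)+L'L\kappa^2+\eta L^\sigma\kappa]}{c^2}\Big)^{\beta/2}$$

with some $L'>0$. Since $\kappa\ge1$, we have $M\le C'$. Hence

$$M(2\delta_0)^{\tau-1}\le1,\qquad \delta_0+a\kappa\delta_0^\alpha\le\delta_3\le\delta.$$

Thus $\varepsilon=\delta_0$ satisfies (10), and every starting point admitted in [3] is covered.

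**Remark 4.2.** Under the hypotheses of Theorem 3.1, inequality (9) gives slightly more than was used. It implies $c\,r_{k+1}^{1/\gamma}\le2\max\{u,v\}$, so that for each $k$

$$c\,r_{k+1}^{1/\gamma}\le L(s_k^2+r_k^2)\qquad\text{or}\qquad c^2r_{k+1}^{(2-\gamma)/\gamma}\le8\eta L^\sigma r_k^{1+\sigma}.$$

Consequently,

$$r_{k+1}=O\big(\max\{r_k,s_k\}^{\hat\beta}\big),\qquad\text{where}\quad\hat\beta:=\min\Big\{2\gamma,\ \frac{(1+\sigma)\gamma}{2-\gamma}\Big\}\ge\beta.$$

Since $\max\{r_k,s_k\}\le\kappa r_k^\alpha$, the distances converge with Q-order at least $\alpha\hat\beta$. Using this estimate in place of (7) in the proof of Theorem 3.2 gives the same order for the iterates. This order exceeds $\tau$ when $\gamma<1<\sigma$. For related orders in the unconstrained case, see [6, 13].

## 5 Conclusions

The local convergence theorem of [3] follows from the classical comparison (8) once the squared step length is retained and estimated by (1). This replaces the calmness and perturbation analysis in [3, Lemmas 4.1, 4.3 and 4.4], with no loss in the order or the radius of convergence. Neither the convexity of $W$ nor the condition $\gamma\ge\sigma/2$ is used. As in [3], the subproblems are solved exactly, which may be expensive for nonconvex $W$. The inexact methods of [7, 10–12] are not treated here.
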